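# Exact Efficiency Bounds for Estimators of Finite Radius on Discrete Sample Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pseudo-likelihood and its relatives fit an unnormalized discrete model by evaluating it only near the data. Kanamori derived an efficiency bound for a class of such estimators. We show that his bound equals the Cramér–Rao bound on every connected neighborhood system, and we replace it with a bound that depends on the distance $k$ up to which the model is evaluated. The new bound is an explicit matrix formed from the autocovariances of the score along the Gibbs sampler. One estimator attains it in every regular model. On least favorable families with any prescribed limiting autocovariances, no estimator of the same radius improves on it, even with exponentially many samples. As a consequence, the best worst-case efficiency at radius $k$ and spectral gap $\gamma$ is exactly $\tanh^2(2k\operatorname{artanh}\sqrt\gamma)$.

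**Keywords:** Z-estimator; locality; efficiency bound; pseudo-likelihood; spectral gap

## 1. Introduction

On a large discrete sample space, the likelihood involves a normalizing sum that is usually out of reach. Pseudo-likelihood [1], composite likelihood [2], local scoring rules [3] and contrastive divergence [4] avoid this sum by using probability ratios between each observation and nearby points. How much information must such a method lose?

Kanamori [5] studied this question for *local Z-estimators*, whose identification functions are averages of functions that are centered on each neighborhood. His main theorem expresses their efficiency bound through projections onto tangent spaces. He left open how to compute these projections, and how to treat wider classes of localized estimators.

We first evaluate that bound. On a connected neighborhood system it is the inverse Fisher information, and the optimal estimator is the maximum likelihood estimator. The reason is that a function can be centered on each neighborhood and still depend on the model everywhere. To measure the cost of locality, one has to restrict where the model is evaluated.

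We therefore study estimators of *radius* $k$, which evaluate the model within $k$ steps of the data, and determine their efficiency bound $J_k^{-1}$. It is attained by solving linear systems of dimension at most $kd$, where $d$ is the number of parameters. The converse covers arbitrary nonlinear identification functions, and also estimators that are not defined by estimating equations. It is proved for families of models, as it must be, since a method tailored to one model can have that model's score built in. We then compute the exact worst case of the bound for each radius and spectral gap.

Section 2 evaluates the bound of [5]. Section 3 defines the radius and gives the estimator that attains $J_k^{-1}$. Section 4 constructs the least favorable models. Section 5 proves the efficiency bounds and compares them with earlier work, and Section 6 discusses their scope.

## 2. Preliminaries

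The sample space $\mathcal X$ is finite. The model is $p_\theta(x)\propto\widetilde p_\theta(x)>0$, where $\widetilde p_\theta(x)$ is three times continuously differentiable in $\theta$ on an open set $\Theta\subset\mathbb R^d$. The score is $\boldsymbol u=\nabla\log p_\theta$, and the Fisher information $\Gamma_0=\mathbb E[\boldsymbol u\boldsymbol u^T]$ is assumed invertible. The data $x_1,\dots,x_m$ are i.i.d. from $p_\theta$.

We write $\langle f,g\rangle=\mathbb E[fg]$ and $\|f\|^2=\langle f,f\rangle$, and we often omit the subscript $\theta$. Operators act on vector-valued functions componentwise. The Moore–Penrose inverse of $A$ is $A^+$, and $\preceq$ is the positive semidefinite order.

### 2.1. Z-Estimators and Their Information

For $F:\mathcal X\to\mathbb R^r$, put
$$J(F)=\mathbb E[\boldsymbol uF^T]\,\mathbb E[FF^T]^+\,\mathbb E[F\boldsymbol u^T].$$
For $a\in\mathbb R^d$, the number $a^TJ(F)a$ is the squared norm of the projection of $a^T\boldsymbol u$ onto the span of the components of $F$:
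$$a^TJ(F)a=\max_{c:\,\|c^TF\|\le1}\langle c^TF,a^T\boldsymbol u\rangle^2=a^T\Gamma_0a-\min_c\|a^T\boldsymbol u-c^TF\|^2. \tag{1}$$
In particular, $J(AF)\preceq J(F)$ for every matrix $A$.

A Z-estimator solves $\sum_i\boldsymbol f_\theta(x_i)=0$, where the $\mathbb R^d$-valued *identification function* $\boldsymbol f_\theta$ has mean zero under $p_\theta$ and $\mathbb E[\boldsymbol f\boldsymbol u^T]$ is invertible. Its asymptotic variance is the usual sandwich matrix [6], which equals $J(\boldsymbol f)^{-1}$.

### 2.2. Local Z-Estimators

A neighborhood system is a family $N$ of subsets of $\mathcal X$, together with a conditional probability $q(e|x)$ on $N$ that does not depend on $\theta$ and is positive exactly when $x\in e$. Two points are adjacent if some $e\in N$ contains both. Connected components, and the ball $\mathcal B_k(x)$ of radius $k$, refer to this graph.

Give $(x,e)$ the law $p_\theta(x)q(e|x)$. The Gibbs sampler of the system is the operator
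$$(Pg)(x)=\mathbb E\big[\mathbb E[g|e]\,\big|\,x\big]=\sum_e q(e|x)\frac{\sum_{y\in e}\widetilde p_\theta(y)q(e|y)g(y)}{\sum_{y\in e}\widetilde p_\theta(y)q(e|y)}. \tag{2}$$
We have $\langle g,Pg'\rangle=\mathbb E[\mathbb E[g|e]\mathbb E[g'|e]]$ and $\langle g,(1-P)g\rangle=\mathbb E[\mathbb V[g|e]]$. Hence $P$ is self-adjoint with spectrum in $[0,1]$, and $Pg=g$ exactly when $g$ is constant on components. For a connected system, the *spectral gap* is one minus the second largest eigenvalue of $P$.

We recall the main result of [5]. Let
$$T^L=\{f(x,e):\mathbb E[f|e]=0\},\qquad \Pi_Xf=\mathbb E[f|x].$$
A local Z-estimator has an identification function with components in $\Pi_XT^L$. Put $\boldsymbol u^I=\boldsymbol u-\mathbb E[\boldsymbol u|e]$, and let $T^A$ be the orthogonal complement of its components in $T^L$. Let $\Pi_{XA}$ be the projection onto $\Pi_XT^A$, and define
$$\boldsymbol v^I=(\Pi_X-\Pi_{XA})\boldsymbol u^I,\qquad G=\mathbb V[\boldsymbol u^I],\qquad H=\mathbb V[\boldsymbol v^I].$$
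For invertible $G$, Theorem 3 of [5] states that the least asymptotic variance of a local Z-estimator is $G^{-1}HG^{-1}$, attained by $\boldsymbol v^I$.

**Proposition 1.** *Let $\mathcal C$ be the component containing $x$, and put $\boldsymbol u^{\mathcal C}=\boldsymbol u-\mathbb E[\boldsymbol u|\mathcal C]$. If $G$ is invertible, then*
$$\boldsymbol v^I=G\,\mathbb V[\boldsymbol u^{\mathcal C}]^{-1}\boldsymbol u^{\mathcal C},\qquad G^{-1}HG^{-1}=\mathbb V[\boldsymbol u^{\mathcal C}]^{-1}.$$
*For a connected system, the bound is therefore $\Gamma_0^{-1}$.*

**Proof.** The component $\mathcal C$ is a function of $x$ and also a function of $e$. Thus $\mathbb V[\boldsymbol u^{\mathcal C}]\succeq G$, and $\Pi_XT^L$ is contained in $\mathcal V=\{g(x):\mathbb E[g|\mathcal C]=0\}$. Conversely, $\mathcal V$ is the range of $1-P$, and $(1-P)w=\Pi_X(w-\mathbb E[w|e])$. So $\Pi_XT^L=\mathcal V$.

For $f\in T^L$, we have
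$$\mathbb E[f\boldsymbol u^I]=\mathbb E[f\boldsymbol u]=\mathbb E[(\Pi_Xf)\boldsymbol u^{\mathcal C}].$$
Hence $\Pi_XT^A$ is the orthogonal complement in $\mathcal V$ of the components of $\boldsymbol u^{\mathcal C}$, and $\boldsymbol v^I$ is the projection of $\Pi_X\boldsymbol u^I$ onto their span. The same identity gives $\mathbb E[(\Pi_X\boldsymbol u^I)(\boldsymbol u^{\mathcal C})^T]=G$. Both formulas follow. □

From now on the system is connected and $k\ge1$ is fixed.

## 3. Estimators of Finite Radius

### 3.1. Rules and Estimators

A *rule of radius $k$* with $r$ components assigns to each model a function $F_\theta:\mathcal X\to\mathbb R^r$. The value $F_\theta(x)$ must be a fixed measurable function of $x$, $\theta$ and the ratio functions
$$\theta'\mapsto\widetilde p_{\theta'}(y)/\widetilde p_{\theta'}(x),\qquad y\in\mathcal B_k(x).$$

An *estimator of radius $k$* is a measurable function of the data, an independent randomization, and the ratio functions
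$$\theta'\mapsto\widetilde p_{\theta'}(y)/\widetilde p_{\theta'}(x_1),\qquad y\in\textstyle\bigcup_i\mathcal B_k(x_i).$$
It may thus compare the values of the model near different observations. Both rules and estimators may use complete knowledge of $(\mathcal X,N,q)$.

**Example 1.** By (2), the function
$$\boldsymbol h_l=(1-P^l)\boldsymbol u=(1-P^l)\nabla\log\widetilde p_\theta$$
is a rule of radius $l$, and it has mean zero. The function $\boldsymbol h_1=\Pi_X\boldsymbol u^I$ is the conditional composite likelihood score. It gives pseudo-likelihood when $e$ frees one uniformly chosen coordinate. In general, $\boldsymbol h_l$ is the mean update of $l$-step contrastive divergence [4], and is a time-invariance estimating function in the sense of [7].

**Example 2.** Gradients of homogeneous scoring rules that are local for the adjacency graph [3] are rules of radius one. The empirically localized estimators of [8] use only ratios between observed points, so they have radius $k$ for every $k$.

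### 3.2. The Information at Radius k

Let $\Gamma_l=\mathbb E[\boldsymbol u(P^l\boldsymbol u)^T]$ be the autocovariances of the score along the Gibbs sampler. Expanding $\boldsymbol u$ in eigenfunctions of $P$ gives
$$\Gamma_l=\sum_j\lambda_j^lW_j,\qquad \lambda_j\in[0,1),\quad W_j\succeq0,\quad\sum_jW_j\succ0. \tag{3}$$
We call any finite family $(\lambda_j,W_j)$ with these properties a *profile*, and define its matrices $\Gamma_l$ by (3).

Given a profile, let $\Omega\in\mathbb R^{kd\times kd}$ and $K\in\mathbb R^{kd\times d}$ have blocks
$$\Omega_{il}=\Gamma_0-\Gamma_i-\Gamma_l+\Gamma_{i+l},\qquad K_i=\Gamma_0-\Gamma_i\qquad(1\le i,l\le k).$$
The *information at radius $k$* is
$$J_k=K^T\Omega^+K. \tag{4}$$
In a model, let $\boldsymbol h$ be the vector obtained by stacking $\boldsymbol h_1,\dots,\boldsymbol h_k$. Then $\Omega=\mathbb E[\boldsymbol h\boldsymbol h^T]$, $K=\mathbb E[\boldsymbol h\boldsymbol u^T]$ and $J_k=J(\boldsymbol h)$.

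On $\mathbb R^d$-valued polynomials of degree at most $k$, define
$$Q(\pi,\pi')=\sum_j\pi(\lambda_j)^TW_j\pi'(\lambda_j).$$

**Lemma 1.** *For every profile, the columns of $K$ lie in the range of $\Omega$, the matrix $J_k$ is positive definite, and*
$$a^T(\Gamma_0-J_k)a=\min\{Q(\pi,\pi):\deg\pi\le k,\ \pi(1)=a\}. \tag{5}$$

**Proof.** The admissible polynomials are $\pi(\lambda)=a-\sum_{l=1}^k(1-\lambda^l)c_l$. Stacking the $c_l$ into $c$, we get
$$Q(\pi,\pi)=a^T\Gamma_0a-2c^TKa+c^T\Omega c.$$
This is nonnegative for all $c$. Hence $Ka$ lies in the range of $\Omega$, and the minimum is as stated. The choice $\pi(\lambda)=\lambda a$ gives $J_k\succeq\sum_j(1-\lambda_j^2)W_j\succ0$. □

Although $J_k$ involves $2k$ steps of the sampler, it can be attained at radius $k$ without knowing the profile, by the generalized method of moments [9].

Let $\widetilde\theta$ be a $\sqrt m$-consistent estimator of radius $k$, such as the composite likelihood estimator under its usual regularity conditions. Let $\bar{\boldsymbol h}$, $\widehat\Omega$ and $\widehat K$ be the sample means of $\boldsymbol h$, $\boldsymbol h\boldsymbol h^T$ and $-\partial\boldsymbol h/\partial\theta^T$, all evaluated at $\widetilde\theta$. Define
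$$\widehat A=\widehat K^T(\widehat\Omega+m^{-1/4}I_{kd})^{-1},\qquad\widehat\theta=\widetilde\theta+(\widehat A\widehat K)^{+}\widehat A\,\bar{\boldsymbol h}. \tag{6}$$

**Theorem 1.** *The estimator (6) has radius $k$. In every model in which $\widetilde\theta$ is $\sqrt m$-consistent, $\sqrt m(\widehat\theta-\theta)$ converges in law to $\mathcal N(0,J_k^{-1})$.*

The proof is a standard expansion and is given in the Appendix. The main task is to show that nothing else in the ball $\mathcal B_k(x)$ yields a better guarantee.

## 4. Least Favorable Models

Fix $\gamma\in(0,1)$ and a profile with all $\lambda_j\le1-\gamma$. We construct random exponential families whose autocovariances converge to those of the profile, and in which part of the score is independent of everything visible in a ball.

The construction is indexed by a sufficiently large integer $b$. Limits in Sections 4 and 5 are taken as $b\to\infty$.

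### 4.1. The Neighborhood Systems

Let $\mathbb F$ be the field with $D=2^b$ elements, and choose any integer $n$ with $(1-\gamma)D\le n\le D$. Put
$$\mathcal X=\mathbb F^n,\qquad g_\alpha=(1,\alpha,\dots,\alpha^{n-1})\quad(\alpha\in\mathbb F).$$
By the Vandermonde determinant, any $n$ of the vectors $g_\alpha$ are linearly independent. For $S\subset\mathbb F$, write $V_S=\operatorname{span}\{g_\alpha:\alpha\in S\}$.

The neighborhoods of $x$ are the $D$ lines $x+\mathbb Fg_\alpha$, each chosen with probability $1/D$. The system is connected, and $y\in\mathcal B_l(x)$ exactly when $y-x\in V_S$ for some $|S|\le l$. The ball $\mathcal B_k(x)$ has at most $D^{2k}$ points, a number polynomial in $n$.

The point–line incidence graph of this system is a Wenger graph, whose spectrum is known [10]. We include the short calculation.

**Lemma 2.** *Under the uniform distribution on $\mathcal X$, the spectral gap is $1-(n-1)/D$.*

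**Proof.** Here $(Pf)(x)=D^{-2}\sum_{\alpha,c\in\mathbb F}f(x+cg_\alpha)$. Let $\chi$ be a nontrivial additive character of $\mathbb F$. The functions $x\mapsto\chi(w\cdot x)$, for $w\in\mathbb F^n$, form an eigenbasis. The eigenvalue for $w$ is the fraction of $\alpha$ with $w\cdot g_\alpha=0$. If $w\ne0$, this polynomial equation has at most $n-1$ roots, and some $w$ attains that number. □

Two choices of $n$ are of particular interest.

- For $n=\lceil(1-\gamma)D\rceil$, the gap exceeds $\gamma$.
- For $n=D$, the $g_\alpha$ form a basis. In that basis the system is the ordinary pseudo-likelihood system for $D$ variables with $D$ values each.

### 4.2. Gaussian Sufficient Statistics

We first perturb the profile. Append $k+1$ fixed distinct points of $[0,1-\gamma]$, each with weight $b^{-1/4}I_d$. In this subsection $j$ runs over the enlarged list, while $Q$, $\Gamma_l$ and $J_k$ still refer to the original profile. Put
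$$z_j=\lfloor(1-b^{-1/2})\lambda_jD\rfloor,\qquad\mu_j=z_j/D,\qquad Q_b(\pi,\pi')=\sum_j\pi(\mu_j)^TW_j\pi'(\mu_j).$$
With $z_*=\max_jz_j$, we have
$$n-z_*\ge(1-\gamma)Db^{-1/2}\ge b\ge k. \tag{7}$$

On polynomials of degree at most $k$,
$$Q_b=Q+b^{-1/4}Q'+O(b^{-1/2})$$
for a fixed positive definite form $Q'$. Thus $Q_b-Q$ is positive definite for large $b$ and tends to zero.

Let $\pi_a$ be the unique minimizer of $Q_b(\pi,\pi)$ subject to $\pi(1)=a$. It is linear in $a$ and is $Q_b$-orthogonal to every polynomial that vanishes at $1$. Consequently, there is a symmetric matrix $\Lambda^{(b)}$ such that
$$Q_b(\pi,\pi_a)=\pi(1)^T\Lambda^{(b)}a\qquad(\deg\pi\le k). \tag{8}$$
Since $Q_b\ge Q$, Equation (5) gives $\Lambda^{(b)}\succeq\Gamma_0-J_k$. Evaluating $Q_b$ at a minimizer in (5) gives the matching upper limit. Therefore
$$\Lambda^{(b)}\to\Gamma_0-J_k,\qquad\Sigma^{(b)}:=\sum_jW_j\to\Gamma_0,\qquad J^{(b)}:=\Sigma^{(b)}-\Lambda^{(b)}\to J_k. \tag{9}$$

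For each $j$, each $Z\subset\mathbb F$ of size $z_j$, and each coset $C$ of $V_Z$, draw an independent vector $\xi_{j,Z,C}\sim\mathcal N(0,W_j)$. Define $\mathbb R^d$-valued fields $t_j$, $t$ and $s$ by
$$t_j(x)=\binom D{z_j}^{-1/2}\sum_{|Z|=z_j}\xi_{j,Z,x+V_Z},\qquad t=\sum_jt_j,\qquad a^Ts=\sum_j\pi_a(\mu_j)^Tt_j.$$
The random model is
$$p_\theta(x)\propto\exp\{\theta^Tt(x)\},\qquad\theta\in\mathbb R^d. \tag{10}$$

We write $\mathsf P$ and $\mathsf E$ for probability and expectation that include the draw of the model, and $\operatorname{av}$ for the uniform average over $\mathcal X$. At $\theta=0$ the distribution is uniform, $P$ is the operator in Lemma 2, and the score is $t-\operatorname{av}[t]$.

Let
$$Y_x=\big(t(y)-s(x)\big)_{y\in\mathcal B_k(x)}.$$
This vector determines the differences $t(y)-t(x)$. It therefore determines the value at $x$ of every rule of radius $k$.

**Lemma 3.** *The vector $s(x)$ is independent of $Y_x$. Moreover, $s(x)\sim\mathcal N(0,\Lambda^{(b)})$ and $t(x)-s(x)\sim\mathcal N(0,J^{(b)})$.*

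**Proof.** Suppose $y-x=\sum_{\alpha\in S}c_\alpha g_\alpha$, where all $c_\alpha\ne0$ and $|S|=l\le b$. If $|Z|=z_j$, then $|S\cup Z|\le n$ by (7). Linear independence shows that $y-x\in V_Z$ exactly when $S\subset Z$. Hence
$$\mathsf E[t_j(y)t_j(x)^T]=\phi_l(\mu_j)W_j,\qquad\phi_l(\lambda)=\prod_{i=0}^{l-1}\frac{D\lambda-i}{D-i}. \tag{11}$$
The polynomial $\phi_l$ has degree $l$ and satisfies $\phi_l(1)=1$.

For $y\in\mathcal B_k(x)$ we can take $l\le k$. Then (8) gives
$$\mathsf E[(a'^Tt(y))(a^Ts(x))]=Q_b(\phi_la',\pi_a)=a'^T\Lambda^{(b)}a,$$
$$\mathsf E[(a'^Ts(x))(a^Ts(x))]=Q_b(\pi_{a'},\pi_a)=a'^T\Lambda^{(b)}a.$$
Thus $Y_x$ and $s(x)$ are uncorrelated. Being jointly Gaussian, they are independent. The stated laws follow because $t(x)$ has covariance $\Sigma^{(b)}$. □

Call $x$ and $x'$ *separated* if $x-x'\notin V_S$ for every $S$ with $|S|\le z_*+2b$. In that case no coset of a space $V_Z$ with $|Z|\le z_*$ meets both $\mathcal B_b(x)$ and $\mathcal B_b(x')$. The fields on the balls of radius $b$ around pairwise separated points therefore use disjoint sets of the variables $\xi$, and are mutually independent.

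Let $\kappa$ be the probability that two independent uniform points are not separated. By (7), for large $b$,
$$\kappa\le2^DD^{z_*+2b-n}\le2^{D+2b^2-(1-\gamma)D\sqrt b}\le2^{-3D}. \tag{12}$$
If $\psi(x)$ is a scalar function of the fields on $\mathcal B_b(x)$, separated pairs contribute no covariance, so
$$\mathsf{Var}(\operatorname{av}[\psi])\le\kappa\max_x\mathsf E[\psi(x)^2]. \tag{13}$$

**Lemma 4.** *At $\theta=0$, for all fixed $i,l\ge0$,*
$$\mathsf E[(P^it)(x)(P^lt)(x)^T]\to\Gamma_{i+l}.$$
*Furthermore, each autocovariance of the score of (10) at $\theta=0$ converges in probability to the corresponding $\Gamma_l$.*

**Proof.** After $l$ steps from $x$, the sampler is at $x+\sum_{\nu=1}^lc_\nu g_{\alpha_\nu}$, where the $c_\nu$ and $\alpha_\nu$ are independent and uniform. With probability $1-O(1/D)$, the $\alpha_\nu$ are distinct and the $c_\nu$ are nonzero. By (11),
$$\mathsf E[t(x)(P^lt)(x)^T]=\sum_j\phi_l(\mu_j)W_j+O(1/D)\to\Gamma_l.$$
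The law of $t$ is translation invariant and $P$ commutes with translations. So the expectation in the lemma equals its average over $x$, and self-adjointness of $P$ gives the first claim.

The $l$-th autocovariance of the score is $\operatorname{av}[t(P^lt)^T]-\operatorname{av}[t]\operatorname{av}[t]^T$. All the Gaussian variables involved have bounded variances. By (13), each of these averages differs from its expectation by $o_{\mathsf P}(1)$. □

## 5. Efficiency Bounds

In Sections 5.1 and 5.2, the profile is arbitrary and the models are those in (10), with any admissible choice of $n$.

### 5.1. Z-Estimators

**Theorem 2.** *For every $\varepsilon>0$, at $\theta=0$,*
$$\mathsf P\big(J(F)\preceq J_k+\varepsilon I_d\big)\to1,$$
*uniformly over rules $F$ of radius $k$ with $r\le2^{D/2}$ components.*

*On this event, every Z-estimator with identification function $A_\theta F_\theta$ has asymptotic variance at least $(J_k+\varepsilon I_d)^{-1}$ at $\theta=0$. The $d\times r$ matrix $A_\theta$ may depend on the entire model.*

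The rule need not be linear, continuous, or integrable with respect to the draw of the model.

**Proof.** Let $\sigma$ be a component of $s$, and let $v$ be a constant bounding the variance of $\sigma(x)$ for all large $b$. We show that $\sigma$ is nearly orthogonal to the span of $F$. Define
$$\Delta=\sup_{c\in\mathbb R^r,\ \tau\in\mathbb R}\big|\operatorname{av}\big[\mathbf 1[c^TF>\tau]\,\sigma\big]\big|.$$
Draw $M=2^D$ uniform points $x_i$, independently of one another and of the model. By Jensen's inequality,
$$\mathsf E\Delta\le\mathsf E\sup_{c,\tau}\Big|\frac1M\sum_{i=1}^M\mathbf 1[c^TF(x_i)>\tau]\,\sigma(x_i)\Big|.$$

Suppose the points are pairwise separated, and condition on them and on all the $Y_{x_i}$. This fixes the vectors $F(x_i)$. By Lemma 3, the $\sigma(x_i)$ remain independent centered Gaussians.

Half-spaces in $\mathbb R^r$ cut out at most $(M+1)^{r+1}$ subsets of $M$ points [11, Chapter 13]. The supremum is thus the largest absolute value of at most that many centered Gaussians, each of variance at most $v/M$.

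The points fail to be pairwise separated with probability at most $M^2\kappa$. Given any such configuration, the expected supremum is at most $\sqrt v$. The Gaussian maximal inequality and (12) now yield
$$\mathsf E\Delta\le\sqrt{\frac{2v\log\{2(M+1)^{r+1}\}}M}+M^2\kappa\sqrt v\to0. \tag{14}$$

Next let $f=c^TF$ with $\|f\|\le1$, and let $f_L$ be $f$ clipped to $[-L,L]$. Since
$$f_L=\int_0^L\big(\mathbf 1[f>\tau]-\mathbf 1[-f>\tau]\big)\,d\tau,$$
we have $|\langle f_L,\sigma\rangle|\le2L\Delta$. The set $\{|f|>L\}$ has uniform measure at most $L^{-2}$, so Hölder's inequality gives
$$|\langle f-f_L,\sigma\rangle|\le\operatorname{av}[\sigma^4]^{1/4}L^{-1/2}.$$
Also $\mathsf E\operatorname{av}[\sigma^4]\le3v^2$. Letting first $b$ and then $L$ tend to infinity, we obtain
$$\mathsf E\sup_{\|c^TF\|\le1}|\langle c^TF,\sigma\rangle|\to0. \tag{15}$$

Finally, write the score as $(t-s)+s-\operatorname{av}[t]$. By Lemma 3, (9) and (13),
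$$\operatorname{av}[(t-s)(t-s)^T]\to J_k,\qquad\operatorname{av}[t]\to0$$
in probability. Apply (1), together with (15) for each component of $s$. Uniformly over unit vectors $a$,
$$\sqrt{a^TJ(F)a}\le\|a^T(t-s)\|+o_{\mathsf P}(1)=\sqrt{a^TJ_ka}+o_{\mathsf P}(1).$$
None of the error bounds depends on the rule. □

**Remark 1.** The matrix $J_1=J(\boldsymbol h_1)$ is the inverse asymptotic variance of the conditional composite likelihood estimator. Taking $k=1$ and $n=D$ shows that, for every profile, pseudo-likelihood is asymptotically optimal on these models among all rules that use its neighborhoods.

### 5.2. Arbitrary Estimators

The same bound holds without estimating equations. Let $\ell:\mathbb R^d\to[0,\infty)$ be bounded and continuous, with convex sublevel sets symmetric about zero. Write $\ell[V]$ for its mean under $\mathcal N(0,V)$.

Let $\mathsf P_\eta$ be the law under which the model (10) is drawn first, and $m$ observations are then drawn from it with $\theta=\eta/\sqrt m$.

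**Theorem 3.** *Let $m=m_b$ be any sample sizes with $1\le m\le2^D$. Every sequence of estimators of radius $k$ satisfies*
$$\lim_{L\to\infty}\ \liminf_{b\to\infty}\ \sup_{|\eta|\le L}\mathsf E_\eta\,\ell(\sqrt m\,\widehat\theta-\eta)\ \ge\ \ell[J_k^{-1}]. \tag{16}$$
*Conversely, there are estimators of radius $k$ whose risk converges to $\ell[J_k^{-1}]$ uniformly on bounded sets of $\eta$.*

The risk in (16) is averaged over the models, so the lower bound also holds for the worst model.

**Proof.** Let $\mathcal E$ be the event that the observations are pairwise separated. Under $\mathsf P_0$ the observations are uniform and independent of the fields, and $\mathsf P_0(\mathcal E)\ge1-m^2\kappa\to1$. Put
$$U=m^{-1/2}\sum_i\big(t(x_i)-s(x_i)\big),\qquad U'=m^{-1/2}\sum_is(x_i).$$
Under $\mathsf P_0$, given a separated sample, these vectors are independent with laws $\mathcal N(0,J^{(b)})$ and $\mathcal N(0,\Lambda^{(b)})$.

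*The likelihood ratio.* We have
$$\mathcal L_\eta:=\frac{d\mathsf P_\eta}{d\mathsf P_0}=e^{\eta^T(U+U')}\zeta^{-m},\qquad\zeta=\operatorname{av}\big[e^{\eta^Tt/\sqrt m}\big].$$
Let $\eta=\eta_b$ be any bounded sequence. Then $(\mathsf E\zeta)^m=e^{\eta^T\Sigma^{(b)}\eta/2}$, and $\mathsf{Var}(\zeta)=O(\kappa)$ by (13). Since $m^2\kappa\to0$, it follows that $(\zeta/\mathsf E\zeta)^m\to1$ in probability. Thus $\mathcal L_\eta-\mathcal L^*_\eta\to0$ in $\mathsf P_0$-probability, where
$$\mathcal L^*_\eta=\mathbf 1[\mathcal E]\exp\{\eta^T(U+U')-\tfrac12\eta^T\Sigma^{(b)}\eta\}.$$
The variables $\mathcal L^*_\eta$ have mean $\mathsf P_0(\mathcal E)$ and bounded second moments. By uniform integrability,
$$\mathsf E_0|\mathcal L_\eta-\mathcal L^*_\eta|=2\,\mathsf E_0(\mathcal L^*_\eta-\mathcal L_\eta)_++1-\mathsf P_0(\mathcal E)\to0. \tag{17}$$

*The information available to the estimator.* Let $\mathcal G$ be generated by the sample, the randomization, the vectors $Y_{x_i}$, and the differences $s(x_i)-s(x_1)$. For $y\in\mathcal B_k(x_i)$,
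$$t(y)-t(x_1)=\{t(y)-s(x_i)\}+\{s(x_i)-s(x_1)\}-\{t(x_1)-s(x_1)\}.$$
Hence $\widehat\theta$ is $\mathcal G$-measurable, as is $U$.

Under $\mathsf P_0$, given a separated sample, the $s(x_i)$ are i.i.d. Gaussian and independent of all the $Y_{x_i}$. Their sum is independent of their differences. So on $\mathcal E$ the conditional law of $U'$ given $\mathcal G$ is $\mathcal N(0,\Lambda^{(b)})$. Integrating out $U'$ and using (17), we get
$$\mathsf E_\eta\,\ell(\sqrt m\,\widehat\theta-\eta)=\mathsf E_0\Big[\mathbf 1[\mathcal E]\,e^{\eta^TU-\eta^TJ^{(b)}\eta/2}\,\ell(\sqrt m\,\widehat\theta-\eta)\Big]+o(1). \tag{18}$$
For every $\eta$, the error term is at most $2\sup\ell$ in absolute value.

*The lower bound.* Integrate (18) over $\eta\sim\mathcal N(0,\tau^2I_d)$. The integrated error vanishes by dominated convergence. As a function of $\eta$, the exponential factor times the prior density is proportional to a normal density with covariance $(J^{(b)}+\tau^{-2}I_d)^{-1}$.

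Anderson's lemma [6, Lemma 8.5] states that shifting a centered normal law cannot decrease the mean of $\ell$. The exponential factor has $\mathsf P_0$-mean one given a separated sample. The integrated risk is therefore at least
$$\mathsf P_0(\mathcal E)\,\ell\big[(J^{(b)}+\tau^{-2}I_d)^{-1}\big]+o(1).$$
The region $|\eta|>L$ contributes at most $\sup\ell$ times its prior probability. Letting $b$, $L$ and $\tau$ tend to infinity in that order proves (16).

*Attainment.* Take
$$\widehat\theta=J_k^{-1}K^T\Omega^+\frac1m\sum_i\boldsymbol h(x_i),$$
with $\boldsymbol h$ evaluated at $\theta=0$ and with $K$, $\Omega$ taken from the profile. Under $\mathsf P_0$, given a separated sample, $\sqrt m\,\widehat\theta$ and $U+U'$ are centered and jointly Gaussian. By Lemma 4, the covariance of $\sqrt m\,\widehat\theta$ tends to $J_k^{-1}$, and its cross-covariance with $U+U'$ tends to $I_d$.

Tilting by $\mathcal L^*_\eta$ leaves the covariance unchanged and moves the mean to $\eta+o(1)$. By (17), the risk tends to $\ell[J_k^{-1}]$ along every bounded sequence $\eta_b$. □

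**Remark 2.** Some upper limit on $m$ is necessary. If $m\to\infty$ on a fixed space, the data eventually cover $\mathcal X$ and the likelihood becomes available. The efficiency results of [8] concern a fixed sample space. The range in Theorem 3 includes every $m\le2^n$.

### 5.3. The Exact Trade-Off between Radius and Spectral Gap

Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. For $\gamma\in(0,1)$, put
$$\delta=\mathsf T_k\Big(\frac{1+\gamma}{1-\gamma}\Big)^{-1},\qquad R(\lambda)=\delta\,\mathsf T_k\Big(\frac{2\lambda}{1-\gamma}-1\Big).$$
Then $R(1)=1$, and $|R|\le\delta$ on $[0,1-\gamma]$. Since $(1+\gamma)/(1-\gamma)=\cosh(2\operatorname{artanh}\sqrt\gamma)$, we have
$$\rho_k(\gamma):=1-\delta^2=\tanh^2\big(2k\operatorname{artanh}\sqrt\gamma\big).$$

**Theorem 4.** *For all $k,d\ge1$ and $\gamma\in(0,1)$, the best efficiency that rules of radius $k$ can guarantee under a spectral gap of at least $\gamma$ is $\rho_k(\gamma)$. More precisely:*

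*(i) Whenever the gap is at least $\gamma$, the identification function $\boldsymbol f=(1-R(P))\nabla\log\widetilde p_\theta$ satisfies*
$$J_k\succeq J(\boldsymbol f)\succeq\rho_k(\gamma)\,\Gamma_0.$$

*(ii) For every $r$ and $\varepsilon>0$, there is a connected system with the following property. For each rule $F$ of radius $k$ with $r$ components, some $d$-parameter exponential family has, at $\theta=0$, gap at least $\gamma$, invertible Fisher information $\Gamma_0$, and*
$$J(F)\preceq(\rho_k(\gamma)+\varepsilon)\,\Gamma_0.$$

*(iii) There are random families (10), with gap at least $\gamma$ and limiting Fisher information $I_d$ at $\theta=0$, for which the sharp bound (16) on arbitrary estimators is $\ell[\rho_k(\gamma)^{-1}I_d]$.*

**Proof.** Since $R(1)=1$, the function $\boldsymbol f=\boldsymbol u-R(P)\boldsymbol u$ is a linear combination of $\boldsymbol h_1,\dots,\boldsymbol h_k$. It is therefore a mean-zero rule of radius $k$, and $J(\boldsymbol f)\preceq J_k$. The gap assumption gives
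$$\|a^T\boldsymbol u-a^T\boldsymbol f\|\le\delta\,\|a^T\boldsymbol u\|.$$
Hence $\mathbb E[\boldsymbol f\boldsymbol u^T]\succeq(1-\delta)\Gamma_0$ is invertible, and (1) proves (i).

For the converse we use the extrapolation design of Hoel and Levine [12] as the profile. Let
$$\lambda_j=\frac{1-\gamma}2\Big(1+\cos\frac{j\pi}k\Big),\qquad c_j=\prod_{i\ne j}\frac{1-\lambda_i}{\lambda_j-\lambda_i}\qquad(0\le j\le k).$$
By Lagrange interpolation, the value at $1$ of a polynomial of degree at most $k$ is the sum of its values at the $\lambda_j$, weighted by the $c_j$. The sign of $c_j$ is $(-1)^j$, and $R(\lambda_j)=(-1)^j\delta$. Applying the interpolation formula to $R$ gives $\delta\sum_j|c_j|=1$.

Set $W_j=\delta|c_j|I_d$, so that $\Gamma_0=I_d$. For any vector polynomial $\pi$ of degree at most $k$, the Cauchy–Schwarz inequality gives
$$\delta^2|\pi(1)|^2\le\Big(\sum_j\delta|c_j|\,|\pi(\lambda_j)|\Big)^2\le Q(\pi,\pi),$$
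with equality for $\pi=Ra$. By (5), $J_k=\rho_k(\gamma)I_d$.

Now take $n=\lceil(1-\gamma)D\rceil$. Lemma 2 gives the gap, and Lemma 4 gives the limiting Fisher information. Theorem 2 proves (ii) for large $b$, and Theorem 3 proves (iii). □

**Corollary 1.** *Under a gap of at least $\gamma$, the smallest radius at which a rule can guarantee efficiency $\beta\in(0,1)$ is*
$$\left\lceil\frac{\operatorname{artanh}\sqrt\beta}{2\operatorname{artanh}\sqrt\gamma}\right\rceil.$$

**Remark 3.** Part (i) uses only that the profile of the score lies in $[0,1-\gamma]$. Under this weaker hypothesis, the choice $n=D$ shows that $\rho_k(\gamma)$ is sharp already on pseudo-likelihood systems.

**Example 3** (Contrastive divergence)**.** Let $d=1$ and $w=1-(1-\gamma)^k$. Consider the profile with weights $w/(1+w)$ at $0$ and $1/(1+w)$ at $1-\gamma$. By Lemma 4, the efficiency of $\boldsymbol h_k$ in the corresponding models tends to
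$$\frac{4w}{(1+w)^2}\le4k\gamma.$$
Thus contrastive divergence needs a radius of order $1/\gamma$, even without Monte Carlo error, while the optimal radius has order $1/\sqrt\gamma$. For $\gamma=10^{-4}$ and efficiency $0.9$, the optimal radius is $91$, whereas $\boldsymbol h_k$ needs $k>7000$.

### 5.4. Relation to Existing Works

#### 5.4.1. Efficiency of Localized Estimators

On connected systems, Proposition 1 and Lemma 1 give
$$J_k^{-1}\succeq\Gamma_0^{-1}=G^{-1}HG^{-1}.$$
The new bound can exceed that of [5] by a factor arbitrarily close to $1/\rho_k(\gamma)$, which is unbounded as $\gamma\to0$. The estimator (6) needs no projection in a space of dimension $|\mathcal X|$, and Theorem 3 removes the restriction to Z-estimators.

Other analyses concern particular estimators or constructions. Liang and Jordan [13] and Marlin and de Freitas [14] compare the asymptotic variances of composite likelihoods and related methods. Koehler, Heckett and Risteski [15] control score matching and pseudo-likelihood through functional inequalities. Kume and Walker [16] combine Stein moment conditions by the generalized method of moments.

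Nagai and Yano [17] characterize when estimators from a broad class of scoring rules are fully efficient. Their Stein score functions solve the same kind of Poisson equation as the one behind Proposition 1, and we regard that proposition as an elementary observation.

Glaser, Huang and Gretton [18] show that averaged contrastive divergence comes within a factor of four of the Cramér–Rao bound. They assume a restricted spectral gap and a chain length that grows logarithmically with the sample size. Their algorithm samples a path, whereas (6) may evaluate a whole ball, so the computational costs differ.

To our knowledge, no earlier work gives a sharp converse over all methods of a given radius. The converses in Theorems 2–4 are the main contribution of this paper.

#### 5.4.2. Polynomial Acceleration

The polynomial tools are classical. The right side of (5) is a matrix Christoffel function. Its scalar form describes the best polynomial iteration for averaging on a network; see Berthier, Bach and Gaillard [19]. Scaman et al. [20] use Chebyshev acceleration in distributed optimization and prove communication lower bounds with the order $\gamma^{-1/2}$. Nemirovsky [21] proves an analogous optimality of Krylov methods for linear equations accessed through matrix–vector products.

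An estimator of radius $k$ sees every value in a ball, which is much more than the iterates $P^l\boldsymbol u$. Lemma 3 is what shows that these additional values do not improve the bound, even by a constant factor.

## 6. Conclusions

The matrix $J_k^{-1}$ is the efficiency bound at radius $k$ in the following sense. It is attained in every regular model, and for every profile it cannot be improved on suitable families with that limiting profile. Its worst case under a spectral gap $\gamma$ corresponds to the efficiency $\tanh^2(2k\operatorname{artanh}\sqrt\gamma)$.

These results measure locality rather than running time. They do not cover methods that evaluate the model far from the data, such as importance sampling. The least favorable models also have interactions of high order. For structured classes such as pairwise Ising models, Theorem 1 and Theorem 4(i) still apply, but a method that exploits the structure may do better.

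## Appendix. Proof of Theorem 1

By Example 1, $\boldsymbol h_\theta(x)$ is determined, as a function of $\theta$, by the ratios on $\mathcal B_k(x)$. So (6) has radius $k$.

Differentiating $\mathbb E_\theta[\boldsymbol h_\theta]=0$ gives $\mathbb E[\partial\boldsymbol h/\partial\theta^T]=-K$. The space $\mathcal X$ is finite, $\boldsymbol h$ is twice continuously differentiable, and $\widetilde\theta$ is $\sqrt m$-consistent. Therefore $\widehat K-K$ and $\widehat\Omega-\Omega$ are $O_p(m^{-1/2})$.

Put $A=K^T\Omega^+$ and $A_m=K^T(\Omega+m^{-1/4}I_{kd})^{-1}$. The range condition in Lemma 1 implies $A_m\to A$. Moreover,
$$\widehat A-A_m=\big\{(\widehat K-K)^T-A_m(\widehat\Omega-\Omega)\big\}(\widehat\Omega+m^{-1/4}I_{kd})^{-1}=O_p(m^{-1/4}).$$
Thus $\widehat A\to A$ and $\widehat A\widehat K\to J_k\succ0$ in probability.

A Taylor expansion gives
$$\bar{\boldsymbol h}=\frac1m\sum_i\boldsymbol h_\theta(x_i)-\widehat K(\widetilde\theta-\theta)+O_p(m^{-1}).$$
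Substituting this in (6), we find
$$\sqrt m(\widehat\theta-\theta)=J_k^{-1}A\,\frac1{\sqrt m}\sum_i\boldsymbol h_\theta(x_i)+o_p(1).$$
Since $A\Omega A^T=J_k$, the central limit theorem completes the proof. □
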